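# ESTIMATION OF A DENSITY AND ITS DERIVATIVES WHEN THE SMOOTHER SIDE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let $X_1,\cdots,X_n$ be i.i.d. with density $f$, and let $g=f^{(\nu)}$ for a fixed $\nu\ge0$. Blum and Susarla (1977) observed that smoothness on one side of $x$ suffices for estimating $g(x)$. If $g$ is Lipschitz of order $\alpha$ from the left at $x$, their Fourier inversion estimator has mean square error $O(n^{-2\rho(\alpha)+\delta})$, where
$$\rho(\alpha)=\alpha/(2\alpha+2\nu+1).$$
Their estimator depends on the side, on $\alpha$ and on $\delta>0$. We ask how often one side is smoother than the other, and what it costs not to know which side that is.

All our statements about estimation assume

(A0) $\qquad g$ exists near $x$ and is continuous at $x$.

For a side $s\in\{-,+\}$ and an order $\alpha>0$, the one-sided condition is

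(A$_{s,\alpha}$) $\qquad g(x+su)=P(u)+O(u^\alpha)$ as $u\downarrow0$, for some polynomial $P$.

Blum and Susarla's condition has $s=-$ and $P$ constant. Let $h_s(x)$ be the supremum of the orders for which (A$_{s,\alpha}$) holds, or zero if there are none. As in their paper, rates refer to a fixed $f$ and $x$, on which the implied constants may depend. There are three results.

First, for $0<\alpha_-,\alpha_+<\infty$, the set where $h_-=\alpha_-$ and $h_+=\alpha_+$ has Hausdorff dimension at most $\min(\alpha_-,\alpha_+)/\max(\alpha_-,\alpha_+)$. One density attains this bound for all pairs (Theorem 3.1).

Second, a single estimator $\hat g$, given neither the side nor the order, has mean square error $O(n^{-2\rho(\alpha)+\delta})$ for every $\delta>0$ whenever (A0) holds and (A$_{s,\alpha}$) holds for either $s$ (Theorem 3.2).

Third, this $\delta$ cannot be removed. If both the side and the order are unknown, no estimator can replace $n^\delta$ by a power of $\log n$, or by any other prescribed sequence $n^{o(1)}$ (Theorem 3.3). In contrast, a logarithm suffices when the side is known, and there is no loss when the order is known. Theorem 3.4 determines exactly which Borel sets of left and right orders allow a logarithmic loss. When the same set is used for both sides, the condition is that it be countable.

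The adaptive method of Lepski (1990), and the version of Goldenshluger and Nemirovski (1997), give the rate $(\log n/n)^{2\rho(\alpha)}$ under two-sided smoothness. Their guarantee is thus governed by $\min(h_-,h_+)$, whereas that of $\hat g$ is governed by $\max(h_-,h_+)$. Spokoiny (1998) used asymmetric adaptive windows to deal with jumps. The closest work is that of Cai and Low (2004, 2005) on unions of convex classes, which covers different orders on the two sides of a point. It concerns the maximum risk, for which an unknown smoother side brings no gain (see Section 4). Brown, Low and Zhao (1997) discuss other differences between fixed-parameter and maximum risks. One-sided exponents of special functions were studied by Falconer (2004) and Allaart (2019). We know of no earlier version of the three results above.

Below, $\varepsilon_n(\alpha)=(\log n/n)^{\rho(\alpha)}$ and $n\ge3$. The letter $C$ denotes constants independent of $n$, and "with high probability" means with probability $1-O(n^{-3})$.

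## 2. Definition of $\hat g$

By Durán (1989), every real sequence is the moment sequence of a real Schwartz function vanishing on $(-\infty,0]$. Fix such a function $w$ with $\int w=1$ and $\int u^lw(u)\,du=0$ for $l\ge1$. Put $\phi(t)=\int e^{itu}w(u)\,du$, and let $\psi_n$ be the sample characteristic function. For $j\ge0$ and $\mu=2^{-j}$, define
$$\hat\theta_{s,j}=\frac1{2\pi}\int e^{-itx}(-it)^\nu\phi(-s\mu t)\psi_n(t)\,dt=\frac{(-s)^\nu}{n\mu^{\nu+1}}\sum_{l=1}^n w^{(\nu)}\Big(\frac{s(X_l-x)}{\mu}\Big).\tag{2.1}$$
For $s=-$ this is the Blum–Susarla estimator with a signed $w$ and no frequency cutoff. Let $\hat p_j$ be the proportion of observations within $2^{-j}$ of $x$. Write $\theta_{s,j}=E\hat\theta_{s,j}$ and $p_j=E\hat p_j$, and put
$$\sigma_j=\kappa\,(2^{j(2\nu+1)}n^{-1}\log n)^{1/2},\qquad J=\lfloor\log_2(n/\log n)\rfloor,$$
with $\kappa$ as in Lemma 3.1. Let $j(\alpha)$ be the least $j$ for which $2^{-j\alpha}\le\varepsilon_n(\alpha)$. Then $\sigma_{j(\alpha)}$ has exact order $\varepsilon_n(\alpha)$, and $J-j(\alpha)\to\infty$.

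The *running intersection* of a finite list of closed intervals is obtained as follows. Start with $[-n,n]$, intersect with the intervals in order, and stop just before the first one that would make the result empty.

We first define an estimator $U_s$ for each side, following Goldenshluger and Nemirovski (1997). Let $\hat c$ be the least positive integer $c$ such that $\hat p_j\le c2^{-j}+n^{-1/4}$ for all $j\le\sqrt{\log n}$. Let $U_s$ be the midpoint of the running intersection of
$$[\hat\theta_{s,j}-2\hat c\sigma_j,\ \hat\theta_{s,j}+2\hat c\sigma_j],\qquad j=J,J-1,\cdots,0.$$

Next let $\mathcal D$ be a nonempty countable set of pairs $(s,\alpha)$. Enumerate as $H_1,H_2,\cdots$ the triples $(s,\alpha,c)$ with $(s,\alpha)\in\mathcal D$ and $c$ a positive integer. Call a triple *true* if
$$p_j\le c2^{-j}\quad\text{and}\quad|\theta_{s,j}-\theta_{s,j+1}|\le c2^{-j\alpha}\qquad\text{for all }j\ge0.\tag{2.2}$$
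Call it *accepted* if the sample versions of these inequalities, with $n^{-1/4}$ added to the right sides, hold for all $j\le\sqrt{\log n}$. The *interval of the triple* has centre $\hat\theta_{s,j(\alpha)}$ and half-length
$$c\{\sigma_{j(\alpha)}+\varepsilon_n(\alpha)/(1-2^{-\alpha})\}.$$
Let $V$ be the midpoint of the running intersection of the intervals of the accepted triples among $H_1,\cdots,H_n$. The device of testing a fixed list of closed hypotheses goes back to Cover (1973) and Dembo and Peres (1994).

Finally, let $\mathcal D$ consist of both sides and all positive rational orders, and set
$$\hat g(x)=\operatorname{median}(U_-,V,U_+).\tag{2.3}$$

## 3a. Points at which the two sides differ

THEOREM 3.1. (a) *Let $g$ be any real function on an open interval, and let $0<\beta\le\alpha$. The set of points at which* (A$_{s,\alpha}$) *holds and* (A$_{-s,\beta}$) *fails has zero Hausdorff measure in dimension $\beta/\alpha$. Consequently, for $0<\alpha_-,\alpha_+<\infty$,*
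$$\dim\{x:h_-(x)=\alpha_-,\ h_+(x)=\alpha_+\}\le\frac{\min(\alpha_-,\alpha_+)}{\max(\alpha_-,\alpha_+)}.\tag{3.1}$$

(b) *There is a density, with $g$ continuous on $(0,1)$, for which equality holds in* (3.1) *for all such pairs and within every open subinterval of $(0,1)$.*

PROOF. (a) Take $s=-$. For an integer $m\ge1$, let $E$ be the set of $x\in[-m,m]$ for which some polynomial $P_x$ of degree at most $\alpha$ satisfies
$$|g(y)-P_x(y)|\le m(x-y)^\alpha,\qquad x-1/m\le y<x.$$
It suffices to treat each such $E$. We may discard the countably many points of $E$ that are isolated from the right.

Let $x<y<z$, with $x,z\in E$ and $z-x\le1/(2m)$. Both $P_x$ and $P_z$ are within $C(z-x)^\alpha$ of $g$ on $[2x-z,x)$. Their degrees are bounded, so $|P_x-P_z|\le C(z-x)^\alpha$ on $[x,z]$ as well. Since $|g(y)-P_z(y)|\le m(z-x)^\alpha$, we obtain for $y>x$ close to $x$
$$|g(y)-P_x(y)|\le C(z(y)-x)^\alpha,\qquad z(y)=\inf\{z\in E:z>y\}.$$
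Also $z(y)\to x$ as $y\downarrow x$.

If (A$_{+,\beta}$) fails at $x$, there are therefore points $y_k\downarrow x$ with
$$y_k-x=o\big((z(y_k)-x)^{\alpha/\beta}\big).$$
The interval $(y_k,z(y_k))$ lies in a bounded component $G_k$ of the complement of $\overline E$. The left end point of $G_k$ is in $[x,y_k]$, and $|G_k|\sim z(y_k)-x\to0$. Hence, for infinitely many bounded components $G$, the point $x$ lies within $|G|^{\alpha/\beta}$ of the left end point of $G$. Since
$$\sum_G(|G|^{\alpha/\beta})^{\beta/\alpha}=\sum_G|G|\le2m,$$
the set of such points is null in dimension $\beta/\alpha$.

For $\alpha_->\alpha_+$, (3.1) follows on letting $\alpha\uparrow\alpha_-$ and $\beta\downarrow\alpha_+$. The opposite case is symmetric, and the case of equal orders is trivial.

(b) For $k\ge2$, put $N_k=2^{k^2}$ and $m_k=k2^{(k-1)^2}$. For $y\in[0,1)$, let $e_k(y)=2^{-k}(1+t)$, where $t$ is the integer formed by the binary digits of $y$ in places $m_k+1,\cdots,m_k+2k$. Then $e_k$ is constant on each *cell* $[l2^{-N_k},(l+1)2^{-N_k})$.

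Define $v_k$ to be zero on the cells with $l$ even. On a cell with $l$ odd, let $v_k$ be smooth, supported in the interior, between $0$ and $2^{-N_ke_k}$, and equal to $2^{-N_ke_k}$ at distances at least $2^{-kN_k}$ from the end points. Since $v_k\le2^{-N_k2^{-k}}$, the sum $v=\sum v_k$ is continuous. On $[0,1]$ take $f$ proportional to one plus the $\nu$-fold integral of $v$ from $0$. Then $g$ has the same one-sided exponents as $v$.

Suppose $\alpha_-\ge\alpha_+$, and put $L_k=\lceil N_k\alpha_-/\alpha_+\rceil+2$. For a large $k_0$, let $F$ be the set of $x$ whose digits obey the following rules for all $k\ge k_0$:

* places $m_k+1,\cdots,m_k+2k$ give $e_k(x)=2^{-k}\lceil2^k\alpha_-\rceil$, and the next two digits are $0,1$;
* places $N_k+1,\cdots,L_k+1$ contain $1,\cdots,1,0$.

As $m_k=o(N_k)$, the unrestricted places have lower density $\alpha_+/\alpha_-$. Fill them with independent fair digits and apply the mass distribution principle. This gives $\dim F\ge\alpha_+/\alpha_-$, and the same holds within any given open subinterval if $k_0$ is large enough.

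It remains to show that $h_s(x)=\alpha_s$ on $F$. Let $d_k$ be the distance from $x$ to the end point of its cell on side $s$. It has exact order $2^{-N_k}$ for $s=-$ and $2^{-L_k}$ for $s=+$. Thus
$$t_k:=2^{-N_ke_k(x)}=d_k^{\alpha_s+o(1)}.$$
For $k\ge k_0$, the difference $|v_k(x+su)-v_k(x)|$ vanishes when $u\le d_k/2$. It is at most $t_k$ when $u\le2^{-m_k-2k-3}$, and it never exceeds $2^{-N_k2^{-k}}$. For $0<\gamma<\alpha_s$, therefore,
$$\sup_u u^{-\gamma}|v_k(x+su)-v_k(x)|\le t_k(d_k/2)^{-\gamma}+2^{-N_k2^{-k}+\gamma(m_k+2k+3)}.$$
The right side is summable, because $N_k2^{-k}/m_k\to\infty$. The terms with $k<k_0$ are smooth. Hence $h_s(x)\ge\alpha_s$.

For the converse, compare the two points at distance $2^{-kN_k}$ from the same end point. For large $k$, the increment of $v_k$ between them is $\pm t_k$, and that of $v_l$ is zero for $k_0\le l<k$. The remaining terms together, and any fixed polynomial, have increment $O(2^{-kN_k})=o(t_k)$. So (A$_{s,\gamma}$) forces $t_k=O(d_k^\gamma)$, and hence $\gamma\le\alpha_s$.

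If $\alpha_-<\alpha_+$, interchange the two orders and use the block $0,\cdots,0,1$ in the second rule. ∎

REMARK 3.1. The case $\beta=\alpha$ of (a) is a statement of Denjoy–Young–Saks type; see Saks (1937). The use of approximation rates to jump points in (b) is familiar from multifractal analysis, as in Jaffard (1999).

## 3b. Mean square and almost sure convergence

Under (A0), $f$ is bounded near $x$. So there is a least positive integer $c_0$ with $p_j\le c_02^{-j}$ for all $j\ge0$.

LEMMA 3.1. *Assume* (A0). *Then $\theta_{s,j}\to g(x)$ as $j\to\infty$, and the difference is $O(2^{-j\alpha})$ under* (A$_{s,\alpha}$). *There is a constant $\kappa$, depending only on $w$ and $\nu$, such that with high probability*
$$|\hat\theta_{s,j}-\theta_{s,j}|\le c_0\sigma_j\qquad(s=\pm,\ 0\le j\le J).\tag{3.2}$$

PROOF. Let $\chi$ be a smooth cutoff, equal to one near $x$ and supported in an interval on which $g$ exists and is bounded. Since $w$ is a Schwartz function, $(1-\chi)f$ contributes $O(\mu^A)$ to $\theta_{s,j}$ for every $A$. After integration by parts, $\chi f$ contributes
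$$\int_0^\infty(\chi f)^{(\nu)}(x+s\mu u)\,w(u)\,du.$$
This tends to $g(x)$ by dominated convergence. Under (A$_{s,\alpha}$) we may take $\deg P\le\alpha$, and then $|(\chi f)^{(\nu)}(x+su)-P(u)|\le Cu^\alpha$ for all $u>0$. As $P(0)=g(x)$, the moment conditions on $w$ give the bias bound.

We have $P(|X_1-x|\le u)\le2c_0u$ for all $u>0$. Write (2.1) as an average of $n$ terms. Each term is bounded by $C\mu^{-\nu-1}$, and summing over dyadic shells around $x$ bounds its second moment by $Cc_0\mu^{-2\nu-1}$. Here $C$ depends only on $w$ and $\nu$. For $j\le J$ we have $n\mu\ge\log n$. So, for large $\kappa$, Bernstein's inequality bounds each failure probability in (3.2) by $2n^{-4}$. ∎

LEMMA 3.2. *Assume* (A0), *and let $\mathcal D$ be as in Section 2.*

(a) *For each fixed $k$, with high probability the accepted triples among $H_1,\cdots,H_k$ are exactly the true ones, and their intervals contain $g(x)$.*

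(b) *Under* (A$_{s,\alpha}$), *$|U_s-g(x)|\le C\varepsilon_n(\alpha)$ with high probability.*

(c) *If also $(s,\alpha)\in\mathcal D$, then some triple $(s,\alpha,c)$ is true, and $|V-g(x)|\le C\varepsilon_n(\alpha)$ with high probability.*

PROOF. (a) For $j\le\sqrt{\log n}+1$, the terms averaged in $\hat p_j$ and $\hat\theta_{s,j}$ are bounded by $n^{o(1)}$. By Hoeffding's inequality, with high probability all these statistics are within $n^{-1/3}$ of their means. For large $n$, every true triple is then accepted. A false triple violates (2.2) by a fixed margin at a fixed $j$, so each of the finitely many false triples in question is rejected.

For a true triple, telescoping and the first assertion of Lemma 3.1 give
$$|\theta_{s,j}-g(x)|\le c2^{-j\alpha}/(1-2^{-\alpha}).$$
Since $c\ge c_0$, its interval contains $g(x)$ on the event (3.2).

(b) The argument just given shows that $\hat c=c_0$ with high probability. By Lemma 3.1 there is a constant $j_1$ such that $|\theta_{s,j}-g(x)|\le\sigma_j$ for $j\ge j(\alpha)+j_1$. On the event (3.2), all the intervals defining $U_s$ with these indices contain $g(x)$. The running intersection therefore lies in the one with index $j(\alpha)+j_1$, whose length is $O(\varepsilon_n(\alpha))$.

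(c) By Lemma 3.1, $(s,\alpha,c)$ is true for large $c$. Let this triple be $H_k$. On the event in (a), the running intersection cannot stop before using $H_k$. Hence $V$ and $g(x)$ both lie in the interval of $H_k$. ∎

Suppose that an estimator with values in $[-n,n]$ has error at most $C\varepsilon_n(\alpha)$ with high probability. Its mean square error is then $O(\varepsilon_n^2(\alpha))$, since the exceptional event contributes $O(n^{-1})$. By the Borel–Cantelli lemma, its error is also $O(\varepsilon_n(\alpha))$ almost surely. The two lemmas thus give

THEOREM 3.2. *Assume* (A0), *and* (A$_{s,\alpha}$) *for some side $s$ and some $\alpha>0$. Then for every $\delta>0$,*
$$E[(\hat g(x)-g(x))^2]=O(n^{-2\rho(\alpha)+\delta}),\qquad\hat g(x)-g(x)=O(n^{-\rho(\alpha)+\delta})\ \text{ a.s.}$$
*If $\alpha$ is rational, or if* (A$_{-s,\alpha}$) *also holds, the two bounds improve to $O(\varepsilon_n^2(\alpha))$ and $O(\varepsilon_n(\alpha))$.*

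PROOF. The median of three numbers lies between any two of them. For rational $\alpha$, apply Lemma 3.2 to $U_s$ and $V$. If both sides have order $\alpha$, apply it to $U_-$ and $U_+$. In general, (A$_{s,\alpha}$) implies the same condition for every smaller rational order, and $\rho$ is continuous. ∎

REMARK 3.2. Thus $\hat g$ retains Lepski's rate under two-sided smoothness. By Theorem 3.1(a), for each fixed $\alpha$ it has this rate at almost every point where (A0) and (A$_{s,\alpha}$) hold.

## 3c. Necessity of the loss $\delta$

We first build a small step in $g$ that can be placed on either side of the point. Take $x=0$, and fix the following smooth functions:

* $\lambda$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$;
* $\chi$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$;
* a density $\zeta$ supported in $(\frac12,1)$.

Put $S_+(u)=\lambda(u)u^\nu/\nu!$ and $S_-(u)=(1-\lambda(-u))u^\nu/\nu!$. These agree for $|u|\ge1$. For $0<a,r\le1$, define
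$$q^s(y)=ar^\nu S_s(y/r)\chi(y)-b^s\zeta(y),$$
where $b^s$ makes the integral zero. With $\|\cdot\|$ denoting the $C^\nu$ norm, there is a constant $C_1\ge1$ such that
$$\|q^+\|+\|q^-\|\le C_1a,\qquad\int(q^+-q^-)^2\le C_1a^2r^{2\nu+1}.\tag{3.3}$$
At $0$, the $\nu$th derivative of $q^+$ is $0$ and that of $q^-$ is $a$. Moreover,
$$(q^s)^{(\nu)}(y)=(q^s)^{(\nu)}(0)\qquad\text{if }|y|\le\tfrac12\text{ and }sy\le r/2.\tag{3.4}$$
Fix $0<\eta\le1/(4\sqrt{C_1})$.

LEMMA 3.3. *Let $\gamma>0$, $r=n^{-1/(2\gamma+2\nu+1)}$ and $a=\eta r^\gamma=\eta n^{-\rho(\gamma)}$. Let $f_*$ be a density satisfying* (A0) *at $0$, with $f_*+q^\pm\ge\frac14$ on $[-1,1]$. For every estimator $T_n$ there is a sign $s$ such that, under the density $f=f_*+q^s$,*
$$P(|T_n-f^{(\nu)}(0)|\ge a/2)\ge3/8.$$

PROOF. By (3.3), the squared Hellinger distance between the two densities is at most $C_1\eta^2/n$. The total variation distance between the laws of the two samples is therefore at most $\frac14$. The two events of success are disjoint, so the two failure probabilities sum to at least $\frac34$. ∎

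The sign in Lemma 3.3 depends on the estimator. In the next proof we let these signs determine the order $\alpha$ by bisection.

THEOREM 3.3. *Let $K\subset(0,\infty)$ be compact and uncountable, let $\alpha'\ge\max K$, and let $\ell_n=n^{o(1)}$. For every $x$ and every sequence of estimators $T_n$, there are a density satisfying* (A0) *and a pair $(s,\alpha)$ with the following properties. Either $s=-$ and $\alpha\in K$, or $s=+$ and $\alpha=\alpha'$. Further, $g(x+su)-g(x)=O(u^\alpha)$ as $u\downarrow0$, and*
$$P(|T_n-g(x)|>\ell_nn^{-\rho(\alpha)})\ge\tfrac14\qquad\text{for infinitely many }n.\tag{3.5}$$
*The same density satisfies $g(y)-g(x)=O(|y-x|^{\min K})$ from both sides.*

PROOF. Take $x=0$. Let $f_0$ be uniform on $[-1,1]$, let $K_0=K$, and put $a_0=r_0=n_0=1$. We construct densities $f_k$ and decreasing uncountable compact sets $K_k$.

At stage $k$, use two condensation points of $K_{k-1}$ to choose a number $\gamma_k$ and uncountable compact sets $K_k^-,K_k^+\subset K_{k-1}$ with
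$$\max K_k^-<\gamma_k<\min K_k^+.$$
Let $a_k$ and $r_k$ be the values in Lemma 3.3 for $\gamma=\gamma_k$ and $n=n_k$. Choose $n_k>n_{k-1}$ so large that
$$a_k/4>\ell_{n_k}n_k^{-\rho(\min K_k^+)},\tag{3.6}$$
$$r_k\le r_{k-1}/2,\qquad C_1a_k\le2^{-k-3}\min_{l<k}\min(a_l,1/n_l).\tag{3.7}$$
Condition (3.6) can be met because $\rho$ is strictly increasing and $\ell_n=n^{o(1)}$. By (3.3) and (3.7), the perturbations have total size at most $\frac18$, so Lemma 3.3 applies with $f_*=f_{k-1}$. Let $s_k$ be the sign it supplies for $T_{n_k}$, and put
$$f_k=f_{k-1}+q^{s_k},\qquad K_k=K_k^{s_k}.$$

The $f_k$ converge in $C^\nu[-1,1]$ to a density $f$, and (3.7) gives $\|f-f_k\|\le\frac1{16}\min(a_k,1/n_k)$. Passing from $f_k$ to $f$ thus moves the target by at most $a_k/16$. It changes probabilities for $n_k$ observations by at most $\frac1{16}$. Hence, under $f$,
$$P(|T_{n_k}-g(0)|\ge a_k/4)\ge\tfrac14\qquad\text{for every }k\ge1.\tag{3.8}$$
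By (3.3) and (3.4), for $0<u\le\frac12$,
$$|g(su)-g(0)|\le2C_1\sum_{k:\ s_k=s,\ r_k<2u}r_k^{\gamma_k}.\tag{3.9}$$
Since $\gamma_k>\min K$ and the $r_k$ decrease at least geometrically, this proves the last assertion of the theorem. For the others there are two cases.

Suppose that $s_k=+$ infinitely often, and take $\alpha\in\bigcap_kK_k$. Whenever $s_k=-$ we have $\gamma_k>\alpha$, so (3.9) gives $g(-u)-g(0)=O(u^\alpha)$. Whenever $s_k=+$ we have $\alpha\ge\min K_k^+$, so (3.6) and (3.8) give (3.5) at $n=n_k$.

Suppose instead that $s_k=+$ only finitely often. By (3.9), $g$ is constant on a right neighbourhood of $0$, so it has order $\alpha'$ from the right. Since $\alpha'\ge\min K_k^+$, (3.6) and (3.8) give (3.5) with $\alpha=\alpha'$ at every $n_k$. ∎

REMARK 3.3. The bisection resembles the one that forces infinitely many mistakes in learning a real threshold; see Bousquet et al. (2021).

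Now let $D_-$ and $D_+$ be the sets of orders allowed from the left and from the right. Call $(f,s,\alpha)$ *admissible* if $\alpha\in D_s$ and both (A0) and (A$_{s,\alpha}$) hold at the given point $x$.

THEOREM 3.4. *For Borel sets $D_-,D_+\subset(0,\infty)$, not both empty, the following are equivalent.*

(i) *Some sequence of estimators has mean square error $O((\log n/n)^{2\rho(\alpha)})$ for every admissible $(f,s,\alpha)$.*

(ii) *For some $\ell_n=n^{o(1)}$, some sequence of estimators has mean square error $O(\ell_nn^{-2\rho(\alpha)})$ for every admissible $(f,s,\alpha)$.*

(iii) *For each side $s$ and each $\alpha'\in D_{-s}$, the set $D_s\cap(0,\alpha')$ is countable.*

PROOF. Clearly (i) implies (ii).

Suppose that (iii) fails. By reflection we may assume that it fails for $s=-$. Every uncountable Borel set contains an uncountable compact set (Kechris (1995), Theorem 13.6), so there is such a set $K\subset D_-\cap(0,\alpha')$. Theorem 3.3, with $(\ell_n\log n)^{1/2}$ in place of $\ell_n$, shows that (ii) fails.

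Now assume (iii). If both sets are countable, (i) follows from Lemma 3.2(c), with $\mathcal D$ the set of allowed pairs. Otherwise we may suppose that $D_-$ is uncountable. If $D_+$ is empty, use $U_-$ and Lemma 3.2(b).

In the remaining case put $b=\sup D_+$. By (iii), $D_-\cap(0,b)$ is countable. Hence $b<\infty$ and $D_-$ has an element greater than $b$. By (iii) again, $D_+$ is countable. Let $\mathcal D$ consist of $(-,b)$ and all allowed pairs with $\alpha\le b$.

Form the running intersection as for $V$, with one more rule: stop as soon as an accepted triple of the form $(-,b,c)$ has been used. Let $T_n$ be the point of the resulting interval nearest to $U_-$.

Let $(f,s,\alpha)$ be admissible with $\alpha\le b$, and let $H_k=(s,\alpha,c)$ be true. On the event of Lemma 3.2(a), the procedure either uses $H_k$ or stops at an earlier true triple of order $b$. In both cases $T_n$ and $g(x)$ lie in a common interval of length $O(\varepsilon_n(\alpha))$.

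If $\alpha>b$, then $s=-$ and (A$_{-,b}$) holds, so some $H_k=(-,b,c)$ is true. With high probability the procedure stops at or before $H_k$, having used only true triples. Its interval then contains $g(x)$, and so $|T_n-g(x)|\le|U_--g(x)|$. Lemma 3.2(b) completes the proof. ∎

REMARK 3.4. The rate in (i) is best possible in the following sense. Let $T_n$ satisfy (ii), and let $\alpha$ be smaller than some allowed order. Then there is a fixed density, of order $\alpha$ from both sides, at which the mean square error is not $o(\varepsilon_n^2(\alpha))$.

To see this, we combine the argument of Lepski (1990) and Brown and Low (1996) with the summation above. There is $\rho'>\rho(\alpha)$ such that $T_n$ has risk $O(n^{-2\rho'})$ at each $f_*$ whose $\nu$th derivative is constant near $0$. Take such an $f_*\ge\frac14$ on $[-1,1]$, and add $q^--q^+$ with $r^\alpha=\varepsilon_n(\alpha)$ and $a=\eta r^\alpha$. By (3.3), the likelihood ratio has second moment at most $n^{4C_1\eta^2}$. The Cauchy–Schwarz and Chebyshev inequalities give, under the new density,
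$$P(|T_n-f_*^{(\nu)}(0)|\ge a/2)^2=O(n^{4C_1\eta^2-2\rho'}a^{-2}).$$
This tends to zero if $2C_1\eta^2<\rho'-\rho(\alpha)$. The new target is $f_*^{(\nu)}(0)+a$, so the error exceeds $a/2$ with probability tending to one. The new density again has constant $\nu$th derivative near $0$. Iterating subject to (3.7) gives (3.8) for a density with $g(y)-g(0)=O(|y|^\alpha)$.

## 4. Concluding remarks

If the order is known and only the side is unknown, there is no loss. Take $\mathcal D=\{(-,\alpha),(+,\alpha)\}$. Let $\hat s$ be the side of the first accepted triple among $H_1,\cdots,H_n$, or either side if there is none. By Lemma 3.2(a), with high probability $\hat s$ is the side of the first true triple. Take $2^{-j}$ of order $n^{-1/(2\alpha+2\nu+1)}$ and truncate $\hat\theta_{\hat s,j}$ to $[-n,n]$. The bias and variance bounds of Section 3b give mean square error $O(n^{-2\rho(\alpha)})$.

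Theorem 3.2 cannot be made uniform in $f$. Apply Lemma 3.3 with $\gamma=\beta$ and $f_*$ uniform on $[-1,1]$. In both alternatives $g$ is constant on one side of $0$ up to distance $\frac12$, and has order $\beta$ with a fixed constant on the other. The maximum risk over such densities is at least a constant times $n^{-2\rho(\beta)}$. So the sample size at which $\hat g$ starts to benefit from the smoother side must depend on $f$.

The continuity in (A0) ensures that the two sides estimate the same number. At a jump of $g$, both one-sided conditions may hold with different limits, and the side must then be specified as part of the problem.
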